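# Shadow prices and the Hamiltonian inclusion without convexity: a criterion for operators with compactly embedded domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $\int\Lambda(w,x,Lx)\,dw$ subject to $Lx\in E(w,x)$, where $L$ is a closed, densely defined operator between $L^2$ spaces whose domain is compactly embedded. The data satisfy Lipschitz, quadratic growth and coercivity conditions, and need not be convex. We prove that Clarke's Hamiltonian inclusion holds at every calm solution of every such problem, with any number of unknowns, if and only if each $L^2$-bounded sequence of solutions of $L^*p=0$ has an almost everywhere convergent subsequence. The same criterion governs the extended Euler–Lagrange inclusion. When it holds and the value function is Lipschitz, the multipliers can be chosen to be shadow prices. For minimal constant-coefficient operators in this class, the criterion is hypoellipticity of the adjoint system. Both inclusions fail for an explicit double integral in one scalar unknown whose integrand is locally Lipschitz and uniformly convex in the gradient.

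**AMS Subject Classification:** 49K21, 49J52, 35H10

**Key Words:** Hamiltonian inclusion, partial differential inclusion, generalized gradients, sensitivity, hypoellipticity

## Introduction

Aubin and Clarke [2] studied the minimization of a locally Lipschitz cost subject to $Lx\in E(x)$, where $L$ is an abstract linear operator. They obtained a Hamiltonian system whose adjoint variable is a shadow price, that is, a generalized gradient of the optimal value. Their theorem treats ordinary and partial differential operators alike, but requires the graph of $E$ to be convex.

For $L=d/dt$ this restriction is unnecessary. Clarke's Hamiltonian inclusion [5] needs only convex values, and Vinter [19] removed that requirement too. The other basic condition of the theory, the extended Euler–Lagrange inclusion, was developed by Mordukhovich [14], Loewen and Rockafellar [13], Ioffe and Rockafellar [10], Ioffe [9], and Vinter and Zheng [20].

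For multiple integrals, the general result available is Clarke's Euler inclusion [4], in which a convex hull is taken in all the variables at once; see also [3], and [6] for codifferentiable integrands. There are also maximum principles for many particular state equations [11], and conditions for evolution inclusions [15]. We know of no earlier result that decides whether the two one-dimensional conditions hold for a double integral, or that identifies the operators for which they hold.

We settle both questions, the second for operators with compactly embedded domain. The conditions hold for all systems built on $L$ exactly when the solutions of $L^*p=0$ cannot oscillate. They therefore hold for the usual elliptic, parabolic and hyperbolic boundary value problems. They fail for the gradient, and they fail for the vibrating string once its terminal state is prescribed.

We begin with the gradient (§§1, 2), where the obstruction can be seen in an explicit formula. The abstract problem and the main theorems are stated in §3. After two compactness lemmas (§4), we prove the necessary conditions in §5 and their converse in §6. Section 7 treats constant coefficients, and §8 gives applications to nonconvex partial differential inclusions.

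We write $\partial$ for Clarke's generalized gradient and $f^\circ$ for the generalized directional derivative, and use their calculus as given in [5]. A vector $\zeta$ is a *proximal subgradient* of a lower semicontinuous $F$ at $z$ if $F(z')\ge F(z)+\zeta\cdot(z'-z)-O(|z'-z|^2)$. The set $\partial_{\lim}F(z)$ consists of the limits of proximal subgradients at points $z_j\to z$ with $F(z_j)\to F(z)$. The variable $w$ is held fixed in all subdifferentials. Unmarked norms and pairings are those of $L^2$.

## 1. A multiple integral with no Hamiltonian multiplier

The Hamiltonian of an integrand $F(w,x,v)$, which may take the value $+\infty$, is
$$H(w,x,p)=\sup_v\{p\cdot v-F(w,x,v)\}.$$
Let $\bar x$ minimize $\int F(w,x,Lx)\,dw$. The *Hamiltonian inclusion* and the *extended Euler–Lagrange inclusion* are, respectively,
$$(\omega,L\bar x)\in\partial H(w,\bar x,p)\quad\text{a.e.},\tag{1.1}$$
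$$\omega\in\operatorname{co}\{\omega':(-\omega',p)\in\partial_{\lim}F(w,\bar x,L\bar x)\}\quad\text{a.e.}\tag{1.2}$$
Here $\omega$ is the formal adjoint of $L$ applied to $p$. In this section $L=\nabla$, so that $\omega=-\operatorname{div}p$.

Let $\Omega=(0,1)^n$ with $n\ge2$. Fix $\chi\in C_c^\infty(\frac12,2)$ such that $\sum_{j\in\mathbb Z}\chi(2^jy)^2=1$ for $y>0$. For real $t$ and $x$ put
$$\chi_j(x)=\chi(2^j|x|),\qquad s(t,x)=\sum_{j\in\mathbb Z}\chi_j(x)\cos(2^jt),\qquad f(t,x)=x\,s(t,x).$$
With $r(t)=(t(1-t))^+$ and a constant $M$, define
$$\Lambda(w,x,v)=|v|^2+Mx^2+r(w_1)\Big(2|v_1-f(w_2,x)|+\frac x2\Big).\tag{1.3}$$

**Theorem 1.** *The integrand $F=\Lambda$ is locally Lipschitz in $(w,x,v)$ and uniformly convex in $v$. If $M$ is large enough, then*
$$\int_\Omega\Lambda(w,x,\nabla x)\,dw\ge\frac12\int_\Omega|\nabla x|^2dw\qquad\text{for all }x\in H^1_0(\Omega),\tag{1.4}$$
*so that $\bar x=0$ is the unique minimizer. There is no $p\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ with $\omega=-\operatorname{div}p\in L^1_{\rm loc}(\Omega)$ that satisfies (1.1), and none that satisfies (1.2).*

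**Remarks.** (a) No boundary condition is imposed on $p$. The Hamiltonian is finite and locally Lipschitz, and the problem has no constraint that could make it abnormal.

(b) A variation of size $2^{-j}$ is priced by a vector field that oscillates like $\cos(2^jw_2)$. These fields tend weakly to zero, but their correlation with $f/x$ does not, and it is this correlation that balances the linear term in (1.3). Such effects are familiar in compensated compactness [18].

## 2. Proof of Theorem 1

The following computation will be used again in §6. Write $v=(v^1,v')$ and $p=(p^1,p')$. Let $C$ be a closed ball about $0$ of radius in $[0,\infty]$, and let $\sigma_C$ be its support function.

**Lemma 2.1.** *Let $F(x,v)=|v|^2+q(x)+\sigma_C(v^1-a(x))$, where $q$ is smooth, $a$ is Lipschitz and $a(0)=0$. If $(\omega,p)$ satisfies the relation in (1.1) or in (1.2) at $(x,v)=(0,0)$, then*
$$p'=0,\qquad p^1\in C,\qquad\omega+\nabla q(0)\in\partial(p^1\cdot a)(0).\tag{2.1}$$

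*Proof.* We have $H(x,p)=h(a(x),p)-q(x)$, where
$$h(a,p)=p^1\cdot a-|a|^2+\tfrac14\operatorname{dist}(p^1-2a,C)^2+\tfrac14|p'|^2$$
is of class $C^1$. By the chain rule, (1.1) requires $\nabla_ph(0,p)=0$, that is, $p'=0$ and $p^1\in C$. Then $\nabla_ah(0,p)=p^1$, and the chain rule gives the last assertion.

Now let $(-\omega_0,p_0)$ be a proximal subgradient of $F$ at $(x_0,v_0)$. Varying $v$ alone gives $p_0'=2v_0'$ and $\lambda:=p_0^1-2v_0^1\in C$. The last term of $F$ is constant along $v^1=v_0^1+a(x)-a(x_0)$, so that
$$\lambda\cdot(a(x)-a(x_0))\le(\omega_0+\nabla q(x_0))\cdot(x-x_0)+O(|x-x_0|^2).$$
Hence $\omega_0+\nabla q(x_0)\in\partial(\lambda\cdot a)(x_0)$. Letting $(x_0,v_0)\to0$ proves (2.1) for limiting subgradients. For fixed $p$, condition (2.1) is convex in $\omega$, so it follows from (1.2). Q.E.D.

**STEP 1.** For a given $x$, at most two of the $\chi_j(x)$ are nonzero. Their indices are consecutive and satisfy $\frac12<2^j|x|<2$. It follows that $|s|\le2$ and that $f$ has bounded partial derivatives for $x\neq0$. Thus $f$ is Lipschitz on $\mathbb R^2$, with constant $\ell$, say. This gives the first assertion of the theorem.

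Define
$$S(t,x)=\int_0^xs(t,y)\,dy,\qquad A(t,x)=\int_0^x\sum_j\chi_j(y)2^{-j}\sin(2^jt)\,dy,$$
$$B(t,x)=x\int_0^t\big(s(\tau,x)^2-\tfrac12\big)\,d\tau .$$
For $x\ne0$ we have
$$s^2-\tfrac12=\tfrac12\sum_j\chi_j^2\cos(2^{j+1}t)+\sum_j\chi_j\chi_{j+1}\big(\cos(2^jt)+\cos(3\cdot2^jt)\big).$$
All the frequencies present are comparable to $1/|x|$. Consequently $A$ and $B$ are of class $C^1$, vanish for $x=0$, and satisfy
$$A_t=S,\qquad B_t=x(s^2-\tfrac12),\qquad|A_x|+|B_x|\le C_0|x|.$$

**STEP 2.** By density it suffices to prove (1.4) for $x\in C_c^\infty(\Omega)$. Evaluate $r$ at $w_1$, and $s,S,A,B$ at $(w_2,x(w))$. Since $|s|\le2$,
$$\int r\Big(2|\partial_1x-xs|+\frac x2\Big)\ge\int rs\,\partial_1x-\int rx(s^2-\tfrac12).$$
Integrating by parts, first in $w_1$ and then in $w_2$, we find that the right side equals
$$-\int(r'A_t+rB_t)=\int(r'A_x+rB_x)\,\partial_2x\ \ge\ -C_0\int|x||\nabla x|.$$
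So (1.4) holds for $M\ge C_0^2/2$.

**STEP 3.** Suppose that $p$ satisfies (1.1) or (1.2). Lemma 2.1, with $C=[-2r,2r]$, gives
$$p_2=\dots=p_n=0,\qquad|p_1|\le2r,\qquad\partial_1p_1=\frac r2+b\,p_1\quad\text{with }|b|\le\ell.$$
On almost every line in the direction of $w_1$, the function $p_1$ has an absolutely continuous representative. It vanishes at both ends, because $r$ does. But the differential equation and $p_1(0)=0$ give
$$p_1(1)=\frac12\int_0^1r(t)\exp\Big(\int_t^1b\Big)\,dt>0,$$
a contradiction. Q.E.D.

## 3. The abstract problem

**A.** Let $\Omega\subset\mathbb R^n$ be bounded and open. We make the following standing assumption.

**(H₀)** $L$ is a closed linear operator from a dense subspace $W$ of $L^2(\Omega;\mathbb R^m)$ to $L^2(\Omega;\mathbb R^k)$. The space $W$, normed by $\|x\|_W^2=\|x\|^2+\|Lx\|^2$, is compactly embedded in $L^2$.

Homogeneous boundary conditions are part of the definition of $W$. We put
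$$\mathcal N=\ker L^*=\{p\in L^2:\langle p,L\xi\rangle=0\text{ for all }\xi\in W\}.$$

**Definition.** $L$ has the *Montel property* if every $L^2$-bounded sequence in $\mathcal N$ has a subsequence that converges almost everywhere.

As in the case of $d/dt$, we allow any number $N$ of unknowns, with $L$ acting on each of them. The problem is to minimize
$$\int_\Omega\Lambda(w,x,Lx)\,dw+g(\gamma x)\quad\text{over }x\in W^N\text{ with }Lx(w)\in E(w,x(w))\text{ a.e.}\tag{3.1}$$
We assume the following, for some $c>0$ and some nonnegative $\rho\in L^2$.

**(H₁)** $\Lambda$ is measurable in $w$, $\Lambda(\cdot,0,0)$ is integrable, and for $\zeta=(x,v)$, $\zeta'=(x',v')$,
$$|\Lambda(w,\zeta)-\Lambda(w,\zeta')|\le(\rho(w)+c|\zeta|+c|\zeta'|)\,|\zeta-\zeta'|.$$

**(H₂)** The sets $E(w,x)\subset\mathbb R^{kN}$ are nonempty, closed, measurable in $w$, and $c$-Lipschitz in $x$ for the Hausdorff distance.

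**(H₃)** $\Lambda(w,x,v)\ge c^{-1}|v|^2-c|x|^2-\rho(w)^2$ whenever $v\in E(w,x)$.

**(H₄)** $\gamma$ is a compact linear map from $W^N$ to a Banach space $T$, and $g$ is Lipschitz on bounded subsets of $T$.

If the sets $E(w,0)$ are bounded by a function in $L^2$, then (H₃) follows from (H₁) and (H₂) after enlarging $c$ and $\rho$. We call the problem *unconstrained* if $E\equiv\mathbb R^{kN}$.

Let $F(w,x,v)$ equal $\Lambda(w,x,v)$ if $v\in E(w,x)$ and $+\infty$ otherwise. Its Hamiltonian $H$ is finite and locally Lipschitz in $(x,p)$, since (H₃) keeps the maximizing $v$ locally bounded. For $e=(e^1,e^2)\in L^2\times L^2$ put
$$I(y,v)=\int_\Omega F(w,y,v)\,dw,\qquad J(x,e)=I(x+e^1,Lx+e^2)+g(\gamma x).$$
The *value function* is $\alpha(e)=\inf_xJ(x,e)$.

A solution (global minimizer) $\bar x$ of (3.1) is *calm* if for every $R$ there is a $K$ such that
$$J(x,e)\ge J(\bar x,0)-K\|e\|\qquad\text{whenever }\|x\|_W\le R,\ \|e\|\le R.$$
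Solutions of unconstrained problems are always calm, since $J$ is then Lipschitz on bounded sets. In general $J$ is bounded below on bounded sets, so solutions are also calm whenever $\alpha$ is Lipschitz near $0$.

A *multiplier* at $\bar x$ is a pair $(\omega,p)$ of $L^2$ functions for which there is $\phi\in\partial g(\gamma\bar x)$ with
$$\langle\omega,\xi\rangle-\langle p,L\xi\rangle=\langle\phi,\gamma\xi\rangle\qquad\text{for all }\xi\in W^N.\tag{3.2}$$
This identity combines Green's formula with the transversality condition. When $g=0$ it says that $\omega=L^*p$.

**Theorem 2.** *Under (H₀) the following are equivalent.*

*(a) $L$ has the Montel property.*

*(b) For every $N$ and all data satisfying (H₁)–(H₄), every calm solution has a multiplier satisfying the Hamiltonian inclusion (1.1).*

*(c) For every $N$ and all data satisfying (H₁)–(H₄), every calm solution has a multiplier satisfying the Euler–Lagrange inclusion (1.2) and the maximum condition*
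$$p\cdot L\bar x-\Lambda(w,\bar x,L\bar x)=H(w,\bar x,p)\quad\text{a.e.}\tag{3.3}$$

*If (a) fails, there is a problem with $N=1+\lceil k/m\rceil$, $g=0$ and $F$ convex in $v$ that has a calm solution at which no multiplier satisfies (1.1) or (1.2). If (a) fails for a sequence dominated by a function in $L^2$, this problem can be taken to be unconstrained.*

**B.** The multipliers in Theorem 2 can be made to price any prescribed linear family of perturbations.

**Theorem 3.** *Assume (H₀)–(H₄) and the Montel property. Let $\bar x$ solve (3.1), and let $\alpha$ be Lipschitz near $0$. Let $Q$ be a bounded linear map from a separable Banach space $\Sigma$ to $L^2\times L^2$. Then the multipliers in (b) and in (c) can each be chosen so that*
$$Q^*(-\omega,p)\in\partial(\alpha\circ Q)(0).\tag{3.4}$$

**Remark.** We do not assert that the multipliers in (b) and (c) coincide. The converse part of Theorem 2 uses more than one unknown, and we do not classify the operators for which (1.1) holds with $N=1$ only. The convex theorem of [2] allows nonlocal data and general Banach spaces, and so is not a special case of ours.

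## 4. Two compactness lemmas

We recall three standard facts.

- *Stegall's principle* [17]. A proper lower semicontinuous function on a Hilbert space that is bounded below by $a\|\cdot\|^2-b$, with $a>0$, attains its minimum after the addition of a suitable linear functional of arbitrarily small norm.
- *Subsequence splitting* [1, §5.2]. A bounded sequence in $L^1(\Omega)$ has a subsequence $u_j$ for which there are sets $A_j$ with $|A_j|\to0$ such that $u_j1_{\Omega\setminus A_j}$ is equi-integrable.
- *A consequence of Mazur's lemma.* If $u_j\rightharpoonup u$ in $L^2$ and $\operatorname{dist}(u_j(w),C(w))\to0$ a.e., with $C(w)$ closed and convex, then $u(w)\in C(w)$ a.e.

By (H₀), $L$ has finite-dimensional kernel and closed range. Thus $L^2$ is the orthogonal sum of $\mathcal N$ and the range of $L$, on which $L$ has a bounded right inverse $G$ with values in $W$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$.

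In this section and the next we assume the Montel property. It passes to $N$ copies of $L$, and we write $W$ for $W^N$. We fix a solution $\bar x$ and put $\bar v=L\bar x$.

**Lemma 4.1.** *Let $\omega_j,p_j$ be bounded in $L^2$, let $\phi_j$ be bounded in $T^*$, and suppose that*
$$\sup_{\|\xi\|_W\le1}|\langle\omega_j,\xi\rangle-\langle p_j,L\xi\rangle-\langle\phi_j,\gamma\xi\rangle|\to0.\tag{4.1}$$
*Then a subsequence of $p_j$ converges almost everywhere.*

*Proof.* The embedding of $W$ and the map $\gamma$ are compact, and so are their adjoints. Hence the functionals $\lambda_j=\langle p_j,L\,\cdot\,\rangle$ converge in $W^*$ along a subsequence. Write $p_j=\Pi p_j+L\xi_j$ with $\xi_j$ bounded in $W$. Then
$$\|L\xi_i-L\xi_j\|^2=(\lambda_i-\lambda_j)(\xi_i-\xi_j)\to0.$$
Thus $L\xi_j$ converges in $L^2$, and the Montel property applies to $\Pi p_j$. Q.E.D.

**Lemma 4.2.** *Let $x\in W$, $y_j\to x+e^1$ and $v_j\rightharpoonup Lx+e^2$ in $L^2$, with $I(y_j,v_j)<\infty$ and $\|v_j\|\le R_0$. Along a subsequence there are $\xi_j\in W$ with $\|\xi_j\|_W\le2\|G\|R_0+o(1)$, and $e_j\to e$ strongly, such that*
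$$J(x+\xi_j,e_j)\le I(y_j,v_j)+g(\gamma x)+o(1).$$

*Proof.* Apply subsequence splitting to $|v_j|^2$. Let $v_j'=v_j$ off $A_j$. On $A_j$, let $v_j'$ be a measurable choice of a point of $E(w,y_j)$ nearest to $\bar v$, so that $|v_j'|\le|\bar v|+c|y_j-\bar x|$ there. By (H₁) and (H₃),
$$I(y_j,v_j')\le I(y_j,v_j)+o(1).$$
The functions $d_j=v_j'-Lx-e^2$ tend weakly to zero, have norm at most $2R_0+o(1)$, and have equi-integrable squares.

The sequence $\Pi d_j$ tends weakly to zero, and hence in measure, by the Montel property. Splitting the integral according to whether $|\Pi d_j|\le\varepsilon$, and using the equi-integrability of $|d_j|^2$, we obtain
$$\|\Pi d_j\|^2=\langle\Pi d_j,d_j\rangle\to0.$$
Put $\xi_j=G(d_j-\Pi d_j)$. Then $\xi_j\rightharpoonup0$ in $W$, so that $\xi_j\to0$ in $L^2$ and $\gamma\xi_j\to0$. Finally, put $e_j=(y_j-x-\xi_j,\ e^2+\Pi d_j)$. Then $e_j\to e$ and
$$J(x+\xi_j,e_j)=I(y_j,v_j')+g(\gamma x+\gamma\xi_j).$$
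Q.E.D.

## 5. Proof of the necessary conditions

We prove that (a) implies (b) and (c), together with Theorem 3. Decoupling the variables by a penalty is the method of [10] and [20], and Stegall's principle was used for the Hamiltonian inclusion in [19]. The device of subtracting the value function is taken from [2].

**STEP 1.** Fix $\delta\in[0,1]$. We shall use $\delta=0$ for (b) and $\delta>0$ for (c). In the situation of Theorem 3, let $\alpha$ be Lipschitz on the ball of radius $2r_0$, and fix a finite-dimensional subspace $Z$ of $L^2\times L^2$. Otherwise let $Z=\{0\}$ and $r_0=1$. In both cases, for each $R$ there is a $K$, independent of $Z$, such that
$$J(x,z+e)\ge\alpha(z)-K\|e\|\qquad(\|x\|_W\le R,\ \|e\|\le R,\ z\in Z,\ \|z\|\le r_0).\tag{5.1}$$
We shall specify $R$ below.

Let $\pi_j$ be orthogonal projections of finite rank on $L^2$ that converge strongly to the identity. For $\|x-\bar x\|_W\le1$, $z=(z^1,z^2)\in Z$ with $\|z\|\le r_0$, and $y,v\in L^2$, define
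$$\begin{aligned}\Phi_j={}&I(y,v)+g(\gamma x)-\alpha(z)+\delta\|v-\bar v\|^2+\|x-\bar x\|_W^2+\|z\|^2\\&+j\|y-x-z^1\|^2+(K+1)\big(j^{-2}+\|\pi_j(v-Lx-z^2)\|^2\big)^{1/2}.\end{aligned}$$
Set $\Phi_j=+\infty$ for other $(x,z)$. This function is lower semicontinuous, and equals $(K+1)/j$ at $(x,z,y,v)=(\bar x,0,\bar x,\bar v)$. By (H₃), for large $j$,
$$\Phi_j\ge c^{-1}\|v\|^2+\tfrac j2\|y-x-z^1\|^2-C_1,$$
where $C_1$ does not depend on $j,K,Z,\delta$.

By Stegall's principle, $\Phi_j$ plus a linear functional of norm at most $1/j$ has a minimizer $(x_j,z_j,y_j,v_j)$. Comparison with $(\bar x,0,\bar x,\bar v)$ gives, for large $j$,
$$\|v_j\|\le R_0,\qquad y_j-x_j-z_j^1\to0,\qquad\limsup\Phi_j(x_j,z_j,y_j,v_j)\le0,\tag{5.2}$$
with $R_0$ independent of $K,Z,\delta$. We may therefore take
$$R=\|\bar x\|_W+(2\|G\|+1)R_0+r_0+2.$$

**STEP 2.** We pass to subsequences without comment. We have $x_j\rightharpoonup x$ in $W$, $z_j\to z$, $v_j\rightharpoonup v$ and $y_j\to x+z^1$. Put $d=v-Lx-z^2$. Lemma 4.2 with $e=z+(0,d)$, followed by (5.1), gives
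$$\liminf\,[I(y_j,v_j)+g(\gamma x_j)-\alpha(z_j)]\ge-K\|d\|.$$
Since $\pi_j(v_j-Lx_j-z_j^2)\rightharpoonup d$, the last term of $\Phi_j$ has lower limit at least $(K+1)\|d\|$. Now (5.2) forces $d=0$ and
$$x_j\to\bar x\text{ in }W,\quad z_j\to0,\quad y_j\to\bar x,\quad v_j\rightharpoonup\bar v,\quad\delta\|v_j-\bar v\|\to0.\tag{5.3}$$

**STEP 3.** Let $\langle a_j,y\rangle+\langle b_j,v\rangle$ be the part of the linear perturbation that involves $(y,v)$. Write $u_j=\pi_j(v_j-Lx_j-z_j^2)$ and put
$$\omega_j=2j(y_j-x_j-z_j^1)+a_j,\qquad p_j=-\frac{(K+1)\,u_j}{(j^{-2}+\|u_j\|^2)^{1/2}}-b_j.$$
Then $\|p_j\|\le K+2$. By (5.3), the bounds on $x$ and $z$ are eventually inactive. Minimality in $x$ gives (4.1) with some $\phi_j\in\partial g(\gamma x_j)$. Minimality in $z$ gives
$$\operatorname{dist}\big((-\omega_j,p_j)|_Z,\ \partial(\alpha|_Z)(z_j)\big)\to0.\tag{5.4}$$

Let $F_\delta=F+\delta|v-\bar v|^2$. We claim that, for almost every $w$ and all $(y,v)$,
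$$F_\delta(w,y,v)-F_\delta(w,y_j,v_j)+\omega_j\cdot(y-y_j)+j|y-y_j|^2-p_j\cdot(v-v_j)\ge0.\tag{5.5}$$
Suppose not. Measurable selection then provides $\varepsilon>0$, a set $A$ of positive measure, and functions $y,v$ on $A$ for which the left side is at most $-\varepsilon$, with $y-y_j$ and $v-v_j$ bounded. Replace $(y_j,v_j)$ by $(y,v)$ on a subset $A'$ of $A$. If $(\theta_i)$ is an orthonormal basis of the range of $\pi_j$, then
$$\|\pi_j((v-v_j)1_{A'})\|^2\le\text{const}\cdot|A'|\sum_i\int_{A'}|\theta_i|^2=o(|A'|).$$
The last term of $\Phi_j$ is a smooth function of $\pi_jv$. So the perturbed functional changes by at most $-\varepsilon|A'|+o(|A'|)$, which is negative for small $|A'|>0$. This contradiction proves (5.5).

In particular, $(-\omega_j,\ p_j-2\delta(v_j-\bar v))$ is a proximal subgradient of $F$ at $(y_j,v_j)$. Every proximal subgradient $(-\omega',p')$ of $F$ at a point $(y,v)$ satisfies
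$$|\omega'|\le C_2(\rho+|y|+|v|+|p'|),\tag{5.6}$$
with $C_2$ depending only on $c$. To see this, move $y$ a distance $t$ in the direction $-\omega'$, move $v$ by at most $ct$ so as to remain in $E$, use (H₁), and let $t\to0$. Hence $\omega_j$ is bounded in $L^2$, uniformly in $Z$ and $\delta$.

**STEP 4.** We may assume that $(\omega_j,p_j)\rightharpoonup(\omega,p)$ and that $y_j\to\bar x$ a.e. By Lemma 4.1 we may also assume that $p_j\to p$ a.e. A weak* cluster point of $\phi_j$ belongs to $\partial g(\gamma\bar x)$ and satisfies (3.2), so $(\omega,p)$ is a multiplier. By (5.4),
$$(-\omega,p)|_Z\in\partial(\alpha|_Z)(0).\tag{5.7}$$

Suppose that $\delta=0$. Then (5.5) gives, with $w$ suppressed,
$$H(y,p_j)\le H(y_j,p_j)+\omega_j\cdot(y-y_j)+j|y-y_j|^2,$$
$$H(y_j,p')\ge H(y_j,p_j)+v_j\cdot(p'-p_j).$$
For all directions $(a,b)$, therefore,
$$H^\circ(y_j,p_j;a,b)\ge\limsup_{t\downarrow0}\frac{H(y_j,p_j+tb)-H(y_j-ta,p_j)}t\ge\omega_j\cdot a+v_j\cdot b.$$
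Thus $(\omega_j,v_j)\in\partial H(w,y_j,p_j)$. Upper semicontinuity of $\partial H$ and Mazur's lemma yield (1.1).

Suppose that $\delta>0$. Then we may assume that $v_j\to\bar v$ a.e. By (5.6), $\omega_j(w)$ is bounded for almost every $w$, and each of its cluster points $\omega'$ satisfies $(-\omega',p)\in\partial_{\lim}F(w,\bar x,\bar v)$. Mazur's lemma yields (1.2). Next take $y=y_j$ in (5.5), and approximate a given point of $E(w,\bar x)$ by points of $E(w,y_j)$. In the limit,
$$p\cdot(v-\bar v)\le\Lambda(w,\bar x,v)-\Lambda(w,\bar x,\bar v)+\delta|v-\bar v|^2\qquad\text{for all }v\in E(w,\bar x).\tag{5.8}$$

**STEP 5.** For $i=1,2,\dots$ carry out the construction with $\delta=0$ for (b), and with $\delta=1/i$ for (c). For Theorem 3, choose a dense sequence $(\sigma_l)$ in $\Sigma$ and take $Z=Z_i=Q\operatorname{span}(\sigma_1,\dots,\sigma_i)$.

The resulting multipliers $(\omega^i,p^i)$ are bounded. By Lemma 4.1 a subsequence converges weakly to a multiplier $(\omega,p)$, with $p^i\to p$ a.e. The right sides of (1.1) and (1.2) are compact convex sets that depend upper semicontinuously on $p$; for (1.2) this follows from (5.6) and the closedness of $\partial_{\lim}F$. So the relevant inclusion passes to the limit, and in case (c), (5.8) becomes (3.3).

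Finally, $Q$ is an open map from $\operatorname{span}(\sigma_1,\dots,\sigma_i)$ onto $Z_i$. For $l\le i$, (5.7) therefore gives
$$\langle(-\omega^i,p^i),Q\sigma_l\rangle\le(\alpha|_{Z_i})^\circ(0;Q\sigma_l)\le(\alpha\circ Q)^\circ(0;\sigma_l).$$
Letting $i\to\infty$ and using the density of $(\sigma_l)$, we obtain (3.4). Q.E.D.

## 6. Proof of the converse

Suppose that the Montel property fails. We construct the problems described at the end of Theorem 2, which shows that each of (b) and (c) implies (a). We normalize the measure so that $|\Omega|=1$.

**STEP 1.** Take a bounded sequence in $\mathcal N$ with no a.e. convergent subsequence. After extracting a subsequence, subtracting its weak limit and rescaling, we have
$$p_j\in\mathcal N,\qquad\|p_j\|\le1,\qquad p_j\rightharpoonup0,\qquad|p_j|\rightharpoonup\eta\ge0.$$
Here $\eta\ne0$, since otherwise $p_j\to0$ in $L^1$. If the original sequence is dominated in $L^2$, so is the new one. Put $\eta_0=\min(\eta,1)$.

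We may assume that $p_j/|p_j|$, taken to be $0$ where $p_j=0$, converges weak* in $L^\infty$ to some $b$. Put $b_j=p_j/|p_j|-b$. Then
$$|b_j|\le2,\qquad b_j\to0\text{ weak* in }L^\infty,\qquad p_j\cdot b_j\rightharpoonup\eta\text{ in }L^2.\tag{6.1}$$

**STEP 2.** By (H₀), the quantity
$$\kappa(t)=\sup\Big\{\int_A|\xi|^2:\ \|\xi\|_W\le1,\ |A|\le t\Big\}$$
tends to $0$ with $t$. Put $\varepsilon_0=\infty$ and $\varepsilon_1=1$. For $j\ge2$ choose $\varepsilon_j>0$ with
$$\varepsilon_j\le\varepsilon_{j-1}/4,\qquad\kappa(\varepsilon_j/\varepsilon_{j-1}^2)\le\varepsilon_{j-1}/4.\tag{6.2}$$
For $j\ge1$ and $t\ge0$ let
$$\psi_j(t)=\min\{t,\ (2t-\varepsilon_{j+2})^+,\ (2\varepsilon_{j-1}-t)^+\}.$$
Each $\psi_j$ is 2-Lipschitz and equals $t$ on $[\varepsilon_{j+2},\varepsilon_{j-1}]$. At most four of them are nonzero at any point.

Let $\mathcal K$ consist of the functions $\psi_j(|\xi|)$ and the scalar components of $\xi$, for $j\ge1$ and $\|\xi\|_W\le1$. This set is relatively compact in $L^2$, by (H₀) and because $\sup\psi_j\to0$. Hence the seminorm
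$$[u]=\sup_{y\in\mathcal K}|\langle u,y\rangle|$$
tends to zero along weakly null sequences. For vector functions, let $[u]$ be the sum of the seminorms of the components.

Keeping $\varepsilon_j$ and $\psi_j$ fixed, we replace $(p_j,b_j)$ by a subsequence such that
$$[p_j]\le\frac{\varepsilon_{j+1}}{12},\qquad[p_j\cdot b_j-\eta]\le\frac{\varepsilon_{j+1}}{12},\qquad[p_j\cdot b_i]\le2^{-i}\,\frac{\varepsilon_{j+1}}{12}\quad(i\ne j).\tag{6.3}$$
This can be done inductively. Each new term must meet finitely many conditions, and by (6.1) and $p_j\rightharpoonup0$ all of them hold far enough along the sequence.

Define
$$f(w,\xi)=\sum_{i\ge1}\psi_i(|\xi|)\,b_i(w),\qquad\xi\in\mathbb R^m.$$
This function is 16-Lipschitz in $\xi$ and vanishes at $\xi=0$.

**STEP 3.** Let $N=1+\lceil k/m\rceil$ and write $x=(x^1,x')\in W\times W^{N-1}$. Let $Y$ be the vector of the first $k$ scalar components of $x'$, and let $x^1_1$ be the first component of $x^1$. Put
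$$J_0(x)=\|x\|_W^2+\int\eta_0\,x^1_1,\qquad D(x)=Lx^1-Y-f(w,x^1).$$
We claim that
$$J_0(x)\ge-4\sup_j\int|p_j||D(x)|\qquad\text{for all }x\in W^N.\tag{6.4}$$

We may suppose that $J_0(x)<0$. Then $\mu=\int\eta_0|x^1|$ satisfies $\|x\|_W^2<\mu\le\|x\|_W$, so that $\|x\|_W<1$ and $0<\mu<1$. Choose $j$ with $\varepsilon_{j+1}<\mu\le\varepsilon_j$.

The set where $|x^1|<\varepsilon_{j+2}$ contributes at most $\mu/4$ to the integral defining $\mu$. The set $A$ where $|x^1|>\varepsilon_{j-1}$ is empty if $j=1$. If $j\ge2$, it has measure at most $\varepsilon_j/\varepsilon_{j-1}^2$, and by (6.2)
$$\int_A|x^1|\le\frac1{\varepsilon_{j-1}}\int_A|x^1|^2\le\frac{\mu}{\varepsilon_{j-1}}\,\kappa(|A|)\le\frac\mu4.$$
Consequently $\int\eta\,\psi_j(|x^1|)\ge\mu/2$. Since $\langle p_j,Lx^1\rangle=0$, (6.3) gives
$$-\langle p_j,D(x)\rangle=\langle p_j,Y\rangle+\sum_i\int(p_j\cdot b_i)\,\psi_i(|x^1|)\ge\frac\mu2-\frac{\varepsilon_{j+1}}4\ge\frac\mu4.$$
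As $J_0(x)\ge-\mu$, this proves (6.4).

**STEP 4.** Take $g=0$ and
$$F(w,x,v)=|v|^2+|x|^2+\eta_0(w)\,x^1_1+\sigma_{C(w)}\big(v^1-Y-f(w,x^1)\big).$$

In general we choose $C(w)=\mathbb R^k$, so that the problem is to minimize $J_0$ subject to $D(x)=0$. By (6.4), $J_0(x)\ge-4\|D(x)\|$, and $\bar x=0$ is a solution. It is calm, because $J(x,e)<\infty$ implies $\|D(x)\|\le\text{const}\cdot\|e\|$ and the cost is Lipschitz on bounded sets.

If $|p_j|\le\bar\rho\in L^2$, we choose instead the ball $C(w)$ of radius $4\bar\rho(w)$. The problem is then unconstrained, and (6.4) again shows that $0$ is a solution. In both cases (H₁)–(H₄) hold and $F$ is convex in $v$.

Suppose that a multiplier $(\omega,p)$ satisfies (1.1) or (1.2), and apply Lemma 2.1 with $a=Y+f$. First, $p'=0$. By (3.2) and the density of $W$, the components of $\omega$ dual to $x'$ then vanish. By (2.1), those dual to $Y$ are equal to $p^1$. Hence $p=0$, and so $\omega=0$. The last relation in (2.1) now gives $\eta_0=0$ a.e., which is false. This completes the proof of Theorem 2. Q.E.D.

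## 7. Operators with constant coefficients

Let $P$ be a $k\times m$ matrix of real polynomials in $n$ variables. Let $L$ be the *minimal operator*, that is, the closure of $P(\partial)$ on $C_c^\infty(\Omega;\mathbb R^m)$. Then $\mathcal N$ is the space of $L^2$ solutions in $\Omega$ of
$$P(-\partial)^{T}p=0.\tag{7.1}$$
This system is called *hypoelliptic* if its distribution solutions on every open set are smooth. We use two theorems of Hörmander.

- If $k=m=1$, then (H₀) holds provided that $P$ is not invariant under the translations along any real line [7].
- If (7.1) is not hypoelliptic, there are $\zeta_j\in\mathbb C^n$, with $|\zeta_j|\to\infty$ and $\operatorname{Im}\zeta_j$ bounded, for which $P(-i\zeta_j)^T$ has a nontrivial kernel [8].

**Theorem 4.** *Suppose that the minimal operator $L$ satisfies (H₀). The following are equivalent.*

*(a) The system (7.1) is hypoelliptic.*

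*(b) For every $N$, every solution of every unconstrained problem satisfying (H₁)–(H₄) has a multiplier satisfying (1.1).*

*(c) The same holds with (1.2) in place of (1.1).*

*Proof.* Assume (a). By the closed graph theorem, restriction maps $\mathcal N$ boundedly into $C^1$ of each closed ball in $\Omega$. The Arzelà–Ascoli theorem gives the Montel property, and Theorem 2 gives (b) and (c).

If (a) fails, choose unit vectors $a_j$ in the kernels of $P(-i\zeta_j)^T$. The functions $a_je^{i\zeta_j\cdot w}$ solve (7.1), tend weakly to zero, and have moduli between two positive constants. Along a subsequence, either their real parts or their imaginary parts form a uniformly bounded, weakly null sequence in $\mathcal N$ whose $L^1$ norms stay away from zero. Such a sequence has no a.e. convergent subsequence. By the last assertion of Theorem 2, both (b) and (c) fail. Q.E.D.

Thus the two inclusions are valid for $\Delta$, $\Delta^2$ and the heat operator. They fail for the wave operator. They also fail whenever $k>m$ and (H₀) holds, since $P(-i\zeta)^T$ then has a nontrivial kernel for every real $\zeta$. For $n\ge2$ this includes the gradient, the Hessian and the symmetric gradient.

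## 8. Applications to partial differential inclusions

If $L$ is onto, then $\mathcal N=\{0\}$ and the Montel property is automatic. The remaining hypothesis of Theorem 3 can then often be checked without knowing the solution.

**Proposition 8.1.** *Assume (H₀)–(H₄). Let $L$ be bijective and let the sets $E(w,0)$ be bounded by $\rho(w)$. Suppose that $E$ is $\ell$-Lipschitz in $x$, and that $\ell\|L^{-1}\|<1$ for the $L^2$ norms given by some weight that is bounded above and away from zero. Then $\alpha$ is Lipschitz near $0$. Hence the conclusions of Theorem 2(b), (c) and of Theorem 3 hold at every solution.*

*Proof.* The point $x$ is feasible for the perturbation $e$ exactly when $v=Lx$ is a fixed point of
$$\Gamma_e(v)=\{v'\in L^2:\ v'+e^2\in E(w,L^{-1}v+e^1)\text{ a.e.}\}.$$
This map has nonempty closed values. In the weighted norm it is a contraction in $v$, and it is Lipschitz in $e$. Nadler's iteration [16], started at any $v_0$, produces a fixed point whose distance from $v_0$ is at most a constant times $\operatorname{dist}(v_0,\Gamma_e(v_0))$. The feasible sets are therefore nonempty and Lipschitz in $e$. They are uniformly bounded for bounded $e$, by the bound on $E(w,0)$ and the contraction property. Since the cost is Lipschitz on bounded sets, the result follows. Q.E.D.

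**A. Elliptic inclusions.** Let $\Omega$ have smooth boundary, with outer normal $\nu$. Consider the minimization of
$$\int_\Omega\Lambda(w,x,-\Delta x)\,dw+\int_{\partial\Omega}\theta\Big(w,\frac{\partial x}{\partial\nu}\Big)$$
over $x\in H^2(\Omega)$, subject to $-\Delta x\in E(w,x)$ and $x|_{\partial\Omega}=b$. This is a counterpart, with nonconvex dynamics, of the problem in [2, §9].

Let $\Lambda$ and $\theta$ satisfy (H₁) on $\Omega$ and $\partial\Omega$ respectively. Let $E$ satisfy (H₂) with a Lipschitz constant smaller than the first Dirichlet eigenvalue, and let $E(w,0)$ be bounded by $\rho(w)$. Denote the infimum by $\beta(b)$, for $b\in H^{3/2}(\partial\Omega)$.

**Corollary 5.** *Under these assumptions $\beta$ is Lipschitz near $0$. If $\bar x$ is a solution for $b=0$, there is $p\in L^2$ with $\Delta p\in L^2$ such that*
$$(-\Delta p,-\Delta\bar x)\in\partial H(w,\bar x,p)\ \text{ a.e.},\qquad p|_{\partial\Omega}\in\partial\theta\Big(w,\frac{\partial\bar x}{\partial\nu}\Big)\ \text{ a.e.},\qquad\frac{\partial p}{\partial\nu}\in\partial\beta(0).$$

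*Proof.* Take $L=-\Delta$, $W=H^2\cap H^1_0$, $T=L^2(\partial\Omega)$ and $\gamma=\partial/\partial\nu$. Let $b\mapsto\tilde b\in H^2$ be a bounded linear extension with $\partial\tilde b/\partial\nu=0$, and put $Qb=(\tilde b,-\Delta\tilde b)$. Then $\beta=\alpha\circ Q$, and Proposition 8.1 applies.

From (3.2) we obtain $\omega=-\Delta p$. For such $p$ and all $\xi\in H^2$, Green's formula holds in the form [12]
$$\int_\Omega(p\,\Delta\xi-\xi\,\Delta p)=\Big\langle p,\frac{\partial\xi}{\partial\nu}\Big\rangle_{\partial\Omega}-\Big\langle\frac{\partial p}{\partial\nu},\xi\Big\rangle_{\partial\Omega}.$$
With $\xi\in W$ it gives $p|_{\partial\Omega}=\phi$, which is a selection of $\partial\theta$ by [2, Theorem 2]. With $\xi=\tilde b$ it gives $Q^*(-\omega,p)=\partial p/\partial\nu$. Q.E.D.

**B. Evolution inclusions.** Let $\Omega=(0,1)\times O$, with $O$ bounded and smooth. Let $L$ be $\partial_t-\Delta$ or $\partial_t^2-\Delta$, with zero initial and lateral data. The usual energy estimates give (H₀). Duhamel's formula shows that, for the norm $\|e^{-\tau t}\,\cdot\,\|$, the operator $L^{-1}$ has norm at most $\tau^{-1}$ or $\tau^{-2}$ respectively. So Proposition 8.1 applies to both equations with no restriction on the Lipschitz constant of $E$.

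Finally, take the wave operator with $O=(0,\pi)$, and add the terminal conditions $x(1,\cdot)=\partial_tx(1,\cdot)=0$ to the definition of $W$. Hypothesis (H₀) still holds. But $\mathcal N$ now contains the uniformly bounded sequence $\sin(jt)\sin(jy)$, which has no a.e. convergent subsequence. By Theorem 2 there is an unconstrained problem for two coupled strings, with prescribed initial and terminal states, that has a solution satisfying neither (1.1) nor (1.2).
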